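\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-Layer Networks Need Quasi-Polynomial Width\\ to Denoise a Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The optimal denoiser of a dataset with $k$ points is the posterior mean of a mixture of $k$ spherical Gaussians. It determines the score of the mixture, and one attention head computes it exactly. We ask whether a two-layer neural network can approximate it to error $\epsilon$ with a number of neurons polynomial in $k$, $1/\epsilon$ and the dimension. The answer is no, already for typical datasets. For $k$ random points on a sphere of dimension at least $\log^7k$ and inverse-polynomial error, the width needed at the hardest noise level is $k^{\Theta(\log k)}$. We determine the exponent, up to a constant factor, for all errors between inverse-polylogarithmic and inverse-polynomial. The lower bound allows arbitrary activation functions and unbounded weights, and it holds as soon as the dimension is a large multiple of $\log^2k$.
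\end{abstract}

\section{Introduction}

Diffusion models generate data by repeatedly applying a learned denoiser \cite{ho,song}. For a finite training set, the denoiser with the least training loss is known in closed form: it is the posterior mean of a Gaussian mixture centered at the training points. The size of the networks that can represent this function therefore matters twice. It is a lower limit on the cost of learning a Gaussian mixture by score matching, and it tells us when a model is large enough to fit its training objective exactly.

For two-layer networks there are reasons to expect a small answer. The denoiser is analytic, it has a short description, and for two points it is a single sigmoidal neuron plus a constant. Moreover, Barron's theorem \cite{barron} gives a dimension-free approximation rate for every function whose Fourier transform has a moderate first moment. One might hope that Gaussian smoothing keeps this moment polynomial in the number of points.

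We show that it does not. The difficulty appears at noise levels where the source of a noisy observation has just become identifiable. There the true source occasionally competes with several unrelated points. A two-layer network has no economical way of describing all the groups of competitors that can occur.

\subsection{Contributions}

Can the score of a mixture of $k$ spherical Gaussians in $\R^d$ be approximated to error $\epsilon$ by a two-layer network of width $\mathrm{poly}(k,d,1/\epsilon)$? To our knowledge this question was open. We answer it negatively for equal weights and independent uniform centers on a sphere, with the error measured under the mixture itself.

Our bounds are stated in terms of
\begin{equation}
\label{eq:J}
J(k,\epsilon):=\frac{\log(1/\epsilon)}{\log\left(2+\frac{\log k}{\log(1/\epsilon)}\right)}.
\end{equation}
For $k^{-A}\le\epsilon\le(\log k)^{-C}$, we show that width $k^{\Omega(J)}$ is necessary at suitable noise levels and that width $k^{O(J)}$ suffices at each noise level (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:width}). Thus polynomial width attains inverse-polylogarithmic error and nothing better, while any inverse-polynomial error requires width $k^{\Theta(\log k)}$.

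For the lower bound we view a function $V$ as the kernel $V((z+z')/\sqrt2)$ of an operator on Gaussian space. After truncation to a bounded degree, a narrow network gives an operator of low rank, whatever its weights. We construct a test function that correlates with the denoiser and whose operator has a very small norm. For the upper bound we write the denoiser as an integral of products, discard the interactions among more than $O(J)$ points, and bound the Barron constant of what remains.

\subsection{Related Work}

Score matching for Gaussian mixtures was analyzed in \cite{sck} with an architecture that copies the form of the true score. The algorithms of \cite{gkl,cks} use piecewise polynomials, and for spherical components \cite{gkl} obtains quasi-polynomial complexity. Cole and Lu \cite{colelu} give dimension-free rates for a family that includes certain mixtures, using networks with several hidden layers. For shallow networks, Liu, Yang and Zhu \cite{lyz} work with Sobolev norms and point out that quantitative control of the Barron norm of a score is hard to obtain. Closest in aim to our result, Dogariu and Bruna \cite{db} prove a two-layer width lower bound for the scores of a family of distributions that they construct. We know of no earlier lower bound that is super-polynomial in the number of components of a spherical mixture.

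The classical separations between two and three layers \cite{es,daniely} use oscillating targets. Closer to our target, \cite{srv} shows that two-layer networks with exponentially bounded weights need width polynomial in $1/\epsilon$ to approximate the maximum on a cube. That bound is compatible with an upper bound of the form $\mathrm{poly}(d,1/\epsilon)$. Lower bounds for low-rank attention on a nearest-neighbor task appear in \cite{ayb}.

Several of our ideas have precedents. The rank argument is an analytic form of the partial derivative method \cite{nw}. Exponents of the form $k^{\log(1/\epsilon)}$ arise for sparse approximation of DNF formulas \cite{mansour}, and truncating the interactions among terms was used for read-once and random formulas in \cite{klw}. The critical noise level is the collapse transition studied through the random energy model in \cite{bbbm}.

\section{Preliminaries}

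This section fixes notation and states the known results used in the proofs.

Logarithms are natural, $\ell:=\log k$, and $k$ is always assumed to be sufficiently large. The letters $c,C$ denote positive constants that may change between occurrences. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\varphi$ for the standard Gaussian density, and $\|F\|_Q^2:=\int|F|^2\,{\rm d}Q$.

A \emph{two-layer network of width $N$} is a function $F:\R^d\to\R^d$ of the form
\begin{equation}
\label{eq:net}
F(x)=\sum_{n=1}^N c_n\,\phi_n(\ip{w_n}{x}),\qquad c_n,w_n\in\R^d.
\end{equation}
The functions $\phi_n:\R\to\R$ may differ from one another and absorb the biases. We only require each summand to be square integrable under the distribution at hand. A ReLU network has $\phi_n(s)=(s+b_n)_+$.

The next proposition is \cite[Theorem~1]{barron} for the sigmoid $s_+-(s-1)_+$.

\begin{proposition}
\label{prop:barron}
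Let $f(y)=\int e^{{\rm i}\ip{\omega}{y}}\nu({\rm d}\omega)$ be real valued, with Barron constant $\int|\omega|\,|\nu|({\rm d}\omega)\le B$. Let $Q$ be a distribution on the centered ball of radius $r$. For every $N$ there is a scalar ReLU network $f_N$ of width $2N+1$ such that
\[
\|f-f_N\|_Q\le 2rB/\sqrt N\qquad\text{and}\qquad \sup|f_N|\le|f(0)|+2rB.
\]
\end{proposition}

The first two parts of the following proposition are standard consequences of the Hermite expansion. The third is the Efron--Stein inequality \cite[Theorem~3.1]{blm}.

\begin{proposition}
\label{prop:standard}
Let $\gamma=\mathcal N(\mu,{\rm I}_d)$ and let $\Pi_D$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of degree at most $D$.
\begin{itemize}
\item[(a)] $\Pi_D$ maps a function of $\ip{w}{x}$ to a polynomial in $\ip{w}{x}$.
\item[(b)] If $V$ is Lipschitz, then $\|V-\Pi_DV\|_\gamma\le\|\nabla V\|_\gamma/\sqrt D$.
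\item[(c)] If $\Gamma$ is a function of independent variables and $\Gamma_i$ does not depend on the $i$-th one, then $\mathrm{Var}(\Gamma)\le\sum_i\E(\Gamma-\Gamma_i)^2$.
\end{itemize}
\end{proposition}

Finally, let $\zeta:=\sqrt d\,\ip{u}{e}$, where $u$ is uniform on the unit sphere and $e$ is a fixed unit vector. Its density $f_\zeta(s)$ is proportional to $(1-s^2/d)_+^{(d-3)/2}$. For $d\ge4$ this gives
\begin{equation}
\label{eq:density}
f_\zeta(s)\le C\varphi(s)\quad\text{for all }s,\qquad f_\zeta(s)\ge c\varphi(s)\quad\text{for }|s|\le d^{1/4}.
\end{equation}
In particular, $\Prob(\zeta>s)$ is within constant factors of $\varphi(s)/s$ for $1\le s\le d^{1/4}/2$.

\section{Problem Setup and Motivation}

We first define the approximation problem and then describe two places where it arises.

\subsection{General Setup}

Let $u_1,\ldots,u_k$ be independent and uniform on the unit sphere of $\R^d$. Given a signal strength $R>0$, the observation is
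\[
X=Ru_I+Z,
\]
where $I$ is uniform on $\{1,\ldots,k\}$ and $Z\sim\mathcal N(0,{\rm I}_d)$, independently. Given the centers, $X$ has law $P_R=\frac1k\sum_i\mathcal N(Ru_i,{\rm I}_d)$. The optimal denoiser is
\begin{equation}
\label{eq:m}
m_R(x):=\E[u_I\mid X=x]=\sum_{i=1}^k\pi_i(x)u_i,\qquad \pi_i(x)=\frac{e^{R\ip{u_i}{x}}}{\sum_le^{R\ip{u_l}{x}}}.
\end{equation}
Let $W_R(\epsilon)$ be the least width of a two-layer network $F$ with $\|F-m_R\|_{P_R}\le\epsilon$. The network may depend on the centers and on $R$. The probabilities in our theorems refer to the draw of the centers. We write $m$ for $m_R$ when $R$ is fixed.

\subsection{Diffusion Models}

The score of $P_R$ is $x\mapsto Rm_R(x)-x$. The linear term costs only $d$ neurons, so approximating the score to error $R\epsilon$ and approximating the denoiser to error $\epsilon$ require the same width up to an additive $d$.

A diffusion model uses a denoiser $F_R$ at each noise level. Its variational loss integrates the squared error against half the signal-to-noise ratio \cite{vdm}. The excess over the optimal loss is thus
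\begin{equation}
\label{eq:loss}
\mathcal E:=\int_0^\infty R\,\|F_R-m_R\|_{P_R}^2\,{\rm d}R.
\end{equation}

\subsection{Attention and Depth}

Formula \eqref{eq:m} is a softmax attention head with query $x$, keys $Ru_i$ and values $u_i$. Also, $\pi_i(x)=1/\sum_l\exp(R\ip{u_l-u_i}{x})$. Hence a three-layer network with $k^2$ exponential units followed by $k$ reciprocal units computes $m_R$ exactly. A lower bound on $W_R(\epsilon)$ separates both of these models from two-layer networks.

\section{Main Results}

We prove the lower bound first and then the matching construction.

\subsection{Lower Bound}

We begin with a criterion for a function to be nearly orthogonal to all narrow networks.

\begin{proposition}
\label{prop:rank}
Let $\gamma=\mathcal N(\mu,{\rm I}_d)$ and let $V:\R^d\to\R^d$ be Lipschitz. For independent standard Gaussian vectors $Z_1,Z_2,Z_1',Z_2'$, put $x_{ab}=\mu+(Z_a+Z_b')/\sqrt2$ and
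\[
\beta(V):=\E\big[\ip{V(x_{11})}{V(x_{12})}\ip{V(x_{21})}{V(x_{22})}\big].
\]
Then, for every two-layer network $F$ of width $N$ and every integer $D\ge1$,
\begin{equation}
\label{eq:rank}
\big|\E_\gamma\ip FV\big|\le\|F\|_\gamma\left(\sqrt{N(D+1)}\,\beta(V)^{1/4}+\frac{\|\nabla V\|_\gamma}{\sqrt D}\right).
\end{equation}
\end{proposition}

\begin{proof}
For $H\in L^2(\gamma;\R^d)$, define an operator from scalar to vector-valued functions on standard Gaussian space by
\[
(K_Hf)(z)=\E\big[H\big(\mu+(z+Z')/\sqrt2\big)f(Z')\big].
\]
Since $(Z+Z')/\sqrt2$ is standard Gaussian, $H\mapsto K_H$ is an isometry into the Hilbert--Schmidt operators. Expanding the trace gives $\|K_V\|_{\rm op}^4\le\mathrm{tr}\big((K_V^*K_V)^2\big)=\beta(V)$.

By Proposition~\ref{prop:standard}(a), $\Pi_DF$ is a sum of $N$ terms $c_np_n(\ip{w_n}{x})$ with $\deg p_n\le D$. The operator of the $n$-th term depends on $f$ only through the numbers $\E[\ip{w_n}{Z'}^sf(Z')]$, $0\le s\le D$. So $K_{\Pi_DF}$ has rank at most $N(D+1)$, and its nuclear norm is at most $\sqrt{N(D+1)}\,\|F\|_\gamma$. This bounds $\E_\gamma\ip{\Pi_DF}{V}$ by the first term of \eqref{eq:rank}. The remainder equals $\E_\gamma\ip{F}{V-\Pi_DV}$, and Proposition~\ref{prop:standard}(b) bounds it by the second term.
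\end{proof}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Assume that $d\ge C_0\ell^2$, that $j$ is an integer with $200\le j\le c_0\ell$, and that
\begin{equation}
\label{eq:window}
\sqrt{2\ell}+\sqrt j\le R\le\sqrt{2\ell}+2\sqrt j.
\end{equation}
Then, with probability at least $1-C_0/\ell$, every two-layer network $F$ of width at most $k^{j/20}$ satisfies
\[
\|F-m_R\|_{P_R}\ge(j/\ell)^{C_0j}.
\]
\end{theorem}

\begin{proof}
Until the last step we fix $u_1$ and work with the component $\gamma=\mathcal N(Ru_1,{\rm I}_d)$. The symbol $\E_u$ denotes expectation over $u_2,\ldots,u_k$. We take $c_0\le10^{-3}$; the constants $c,C$ below do not depend on $c_0$.

\medskip\noindent\emph{Step 1: the test function.}
Let $\theta=\sqrt{j/\ell}$ and define $\tau$ by
\[
(k-1)\,\Prob(\zeta>\tau)=\theta j.
\]
By \eqref{eq:density}, $\tau^2=2\ell+O(\log\ell)$. Hence $\tau=\sqrt{2\ell}+o(1)$ and $R\le1.1\tau$. Put
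\[
h(s)=\min\{1,\tau(s-\tau)_+\},\qquad p=\E h(\zeta),\qquad \psi=h-p.
\]
Again by \eqref{eq:density}, $c\theta j\le(k-1)p\le\theta j$.

For $x\ne0$ let $\zeta_i(x)=\sqrt d\,\ip{u_i}{x}/|x|$. For each fixed $x$, the variables $\zeta_2(x),\ldots,\zeta_k(x)$ are independent copies of $\zeta$. Define
\[
U_n(x)=(-1)^n\sum_{S\subseteq\{2,\ldots,k\},\ |S|=n}\ \prod_{i\in S}\psi(\zeta_i(x)),
\]
and let $U_n^{(i)}$ be the same sum over sets that avoid $i$. With $\kappa(s)=\min\{1,(2-|s|)_+\}$, define
\[
\chi(x)=\kappa\big(\tau(\ip{u_1}{x}-\tau)\big)\,\kappa\Big(\tau^2\Big(\frac{|x|}{\sqrt d}-1\Big)\Big),\qquad v(x)=u_1-\frac{\ip{u_1}{x}}{|x|^2}\,x.
\]
Our test function is $V=\chi\,U_j\,v$, which is Lipschitz. The factors $\chi$ and $v$ have norm at most one and do not depend on $u_2,\ldots,u_k$.

Put $\rho=R|x|/\sqrt d$ and $\Lambda_i=\pi_i/\pi_1=\exp(\rho\zeta_i-R\ip{u_1}{x})$. On the support of $\chi$ we have $|\rho-R|\le2R/\tau^2$ and $|R\ip{u_1}{x}-\rho\tau|\le4R/\tau\le5$. Therefore, on that support,
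\begin{equation}
\label{eq:support}
\rho-\tau\ge\tfrac12\sqrt j,\qquad |v|^2\ge\tfrac12,\qquad e^{-5}\le\Lambda_i\,e^{-\rho(\zeta_i-\tau)}\le e^{5}.
\end{equation}

Under $\gamma$, the variable $\ip{u_1}{x}$ is $\mathcal N(R,1)$. By \eqref{eq:window}, it lies within $1/\tau$ of $\tau$ with probability at least $e^{-Cj}/\tau$. Independently, the part of $x$ orthogonal to $u_1$ has norm within $\sqrt d/(2\tau^2)$ of $\sqrt d$ with probability at least $1/2$, because $d$ is at least a large multiple of $\tau^4$. For the same reason, these two events imply $\chi=1$. Thus
\begin{equation}
\label{eq:chi}
\E_\gamma\chi\ge e^{-Cj}/\tau.
\end{equation}

\medskip\noindent\emph{Step 2: fourth moments.}
Fix nonzero points $x_1,\ldots,x_4$ and write $\psi_a=\psi(\zeta_2(x_a))$. By independence, $\E_u\prod_aU_n(x_a)$ is the coefficient of $(z_1z_2z_3z_4)^n$ in
\[
\Big(\E_u\prod_{a=1}^4(1+z_a\psi_a)\Big)^{k-1}.
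\]
Let $M=\max_{a\ne b}\E_u|\psi_a\psi_b|$. The linear terms of the inner expectation vanish. Each of its eleven terms of higher degree has a coefficient of modulus at most $M$, since $|\psi|\le1$. Cauchy's estimate on circles of radius $r\ge1$ gives
\begin{equation}
\label{eq:cauchy}
\Big|\E_u\prod_aU_n(x_a)\Big|\le r^{-4n}\exp\big(11(k-1)r^4M\big).
\end{equation}
The same bound holds for $U_n^{(i)}$. We always have $M\le\E\psi(\zeta)^2\le p$, so with $r=1$ the right side is at most $e^{11j}$. In particular,
\begin{equation}
\label{eq:fourth}
\E_uU_n(x)^4\le e^{11j},\qquad \E_uU_n^{(i)}(x)^4\le e^{11j}.
\end{equation}

Suppose now that the cosine between any two of the four points is at most $3/5$. Then $\zeta_2(x_a)+\zeta_2(x_b)$ is distributed as $\zeta$ times a factor at most $\sqrt{16/5}$. Since $|\psi|\le h+p$,
\[
M\le\Prob\big(\sqrt{16/5}\,\zeta>2\tau\big)+3p^2\le Ce^{-5\tau^2/8}+3p^2\le k^{-6/5}.
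\]
With $r=k^{1/20}$ and $n=j$, the right side of \eqref{eq:cauchy} is at most $e^{11}k^{-j/5}$.

The four points of Proposition~\ref{prop:rank} have correlations $1/2$ or $0$, and their mean has squared norm $R^2=o(d)$. They therefore satisfy the cosine condition except with probability $Ce^{-cd}$. Averaging over the centers first, we obtain
\begin{equation}
\label{eq:beta}
\E_u\beta(V)\le e^{11}k^{-j/5}+Ce^{11j-cd}\le Ck^{-j/5}.
\end{equation}
On the support of $\chi$ we also have $|\nabla\chi|\le C\tau$, $|\nabla v|\le C$ and $|\nabla U_j|\le2\tau\sum_i|U_{j-1}^{(i)}|$. Hence \eqref{eq:fourth} gives
\begin{equation}
\label{eq:norms}
\E_u\|V\|_\gamma^2\le e^{6j},\qquad \E_u\|\nabla V\|_\gamma^2\le Ck^2\tau^2e^{6j}\le k^3.
\end{equation}

\medskip\noindent\emph{Step 3: expected correlation with the denoiser.}
Let $\Gamma=\E_\gamma\ip mV$, and fix $x$ in the support of $\chi$. The weights $\pi_i$ and the value $U_j$ are functions of $\zeta_2,\ldots,\zeta_k$. Given these variables, $\ip{u_i}{v}$ has mean zero for $i\ge2$, because $v$ is orthogonal to $x$. So
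\[
\E_u\big[\ip mvU_j\big]=|v|^2\,\E_u[\pi_1U_j].
\]
Now $\pi_1=1/(1+\sum_{i\ge2}\Lambda_i)=\int_0^\infty e^{-s}\prod_{i\ge2}e^{-s\Lambda_i}\,{\rm d}s$. Therefore
\[
\E_u[\pi_1U_j]=\binom{k-1}{j}\int_0^\infty e^{-s}\,b_s^{\,j}\,a_s^{\,k-1-j}\,{\rm d}s,
\]
where $a_s=\E_ue^{-s\Lambda_2}$ and $b_s=-\mathrm{Cov}(h(\zeta_2),e^{-s\Lambda_2})$. We have $b_s\ge0$ for every $s$, as $h$ and $\Lambda_2$ are both nondecreasing in $\zeta_2$. We may thus restrict the integral to $s\in[1,2]$. For such $s$, \eqref{eq:density} and \eqref{eq:support} give
\[
1-a_s\le2\,\E_u\min\{1,\Lambda_2\}\le C\Big(\Prob(\zeta>\tau)+\frac{\varphi(\tau)}{\rho-\tau}\Big)\le\frac{C\,\Prob(\zeta>\tau)}{\theta}=\frac{Cj}{k-1}.
\]
Also $\Lambda_2\ge e^{-5}$ wherever $h(\zeta_2)>0$, so $b_s\ge p\,(a_s-\exp(-e^{-5}))\ge cp$. Using $\binom{k-1}{j}\ge((k-1)/j)^j$, we get $\E_u[\pi_1U_j]\ge(c\theta)^j$. Together with \eqref{eq:chi}, this yields
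\begin{equation}
\label{eq:mean}
\E_u\Gamma\ge\alpha:=(c_1\theta)^j/\tau
\end{equation}
for an absolute constant $c_1\in(0,1)$. We choose $c_0$ so small that $\alpha\ge k^{-1/50}$ whenever $j\le c_0\ell$.

\medskip\noindent\emph{Step 4: concentration of the correlation.}
For $i\ge2$, let $\Gamma_i$ be defined as $\Gamma$ is, but with center $i$ deleted from both $m$ and $U_j$. The deletion changes $m$ by at most $2\pi_i\le2\min\{1,\Lambda_i\}$, and it changes $U_j$ by $|\psi(\zeta_i)U_{j-1}^{(i)}|$. By H\"older's inequality,
\[
|\Gamma-\Gamma_i|\le\big(\E_\gamma B_i^{4/3}\big)^{3/4}\big(\E_\gamma T_i^4\big)^{1/4},
\]
where
\[
B_i=\chi\cdot\big(2\min\{1,\Lambda_i\}+|\psi(\zeta_i)|\big),\qquad T_i=|U_j^{(i)}|+|U_{j-1}^{(i)}|.
\]
The first factor depends only on $u_i$, and the second does not depend on $u_i$.

Since $\rho\ge\tau$, we have $B_i\le\min\{3,\ C\chi e^{\tau(\zeta_i-\tau)}+p\}$. On the support of $\chi$ we have $\zeta_i\le1.001\ip{u_i}{x}_+$. Except with probability $Ce^{-cd}$, the center $u_i$ satisfies $|\ip{u_i}{u_1}|\le1/100$. In that case $\ip{u_i}{x}$ is Gaussian under $\gamma$, with unit variance and mean at most $0.011\tau$, and so
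\[
\E_\gamma B_i^{4/3}\le C\big(e^{-0.48\tau^2}+p\big)\le k^{-0.95}.
\]
Proposition~\ref{prop:standard}(c) and \eqref{eq:fourth} now give
\begin{equation}
\label{eq:var}
\mathrm{Var}(\Gamma)\le Ck\big(k^{-1.425}+e^{-cd}\big)e^{6j}\le k^{-1/3}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Apply Chebyshev's inequality to \eqref{eq:mean} and \eqref{eq:var}, and Markov's inequality to \eqref{eq:beta} and \eqref{eq:norms}. With probability at least $1-C/\ell$,
\[
\Gamma\ge\alpha/2,\qquad \beta(V)\le k^{1-j/5},\qquad \|V\|_\gamma\le\sqrt\ell\,e^{3j},\qquad \|\nabla V\|_\gamma\le k^2.
\]
On this event, use Proposition~\ref{prop:rank} with $D=k^6$. Since $j\ge200$, every network $F$ of width at most $k^{j/20}$ satisfies
\[
|\E_\gamma\ip FV|\le\|F\|_\gamma\big(2k^{13/4-j/40}+k^{-1}\big)\le2\|F\|_\gamma/k.
\]
If $\|F-m\|_\gamma\le1$, then $\|F\|_\gamma\le2$, and hence $\|F-m\|_\gamma\|V\|_\gamma\ge\Gamma-4/k\ge\alpha/4$. In either case,
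\begin{equation}
\label{eq:component}
\|F-m\|_\gamma\ge\delta:=\frac{\alpha}{4\sqrt\ell\,e^{3j}}.
\end{equation}

By symmetry, each of the $k$ components has property \eqref{eq:component}, for all such $F$ simultaneously, with probability at least $1-C/\ell$. By Markov's inequality, at least half of the components have it with probability at least $1-2C/\ell$. Then $\|F-m\|_{P_R}\ge\delta/\sqrt2$. Finally, $j/\ell\le1/e$ and $(j/\ell)^j\le1/\ell$, so $\delta/\sqrt2\ge(j/\ell)^{C_0j}$ for a large enough $C_0$.
\end{proof}

{\bf Remark.} The form of the neurons enters only through the rank count in Proposition~\ref{prop:rank}. A unit that is an arbitrary square-integrable function of $r$ linear projections contributes rank at most $(D+1)^r$. Theorem~\ref{thm:lower} therefore also holds for sums of $N$ such units whenever $Nk^{7r}\le k^{j/20}$. This covers gated units and maxout units of small arity.

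\subsection{Upper Bound}

The next theorem matches Theorem~\ref{thm:lower} with ordinary ReLU networks. Recall the definition of $J$ in \eqref{eq:J}.

\begin{theorem}
\label{thm:upper}
For every $A\ge1$ there is a constant $C_A$ with the following property. If $d\ge\ell^7$, $R>0$ and $k^{-A}\le\epsilon\le1/\ell$, then, with probability at least $1-\epsilon$, some two-layer ReLU network $F$ of width at most $k^{C_AJ(k,\epsilon)}$ satisfies $\|F-m_R\|_{P_R}\le\epsilon$.
\end{theorem}

\begin{proof}
Constants may depend on $A$. Write $L=\log(1/\epsilon)$, $J=J(k,\epsilon)$ and $y_l=\ip{u_l}{X}$. Note that $1\le J\le C\ell$.

First let $R\ge C_1\sqrt\ell$, with $C_1$ large. Except with probability $Ck^2e^{-cd}$, distinct centers have inner products of modulus at most $1/10$. Then, except with probability $2ke^{-R^2/200}$ over $X$, we have $y_I\ge0.9R$ and $y_l\le0.2R$ for $l\ne I$. On that event $|m-u_I|\le2ke^{-0.7R^2}$. So we may take $F=\sum_iu_i\,\sigma(y_i/R)$, where $\sigma$ is the ramp from $0$ at $0.2$ to $1$ at $0.9$. This network has width $2k$, equals $u_I$ on the event, and has norm at most $k$ elsewhere. From now on, $R\le C_1\sqrt\ell$.

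\medskip\noindent\emph{Step 1: an integral of products.}
Let $g(s)=\exp(-e^s)$ and $\eta=-g'$. Then $0\le\eta\le1-g$, so $\log(1-g)$ is $1$-Lipschitz. Put
\[
g_{l,t}=g(R(y_l-t)),\qquad \eta_{l,t}=\eta(R(y_l-t)),\qquad G_t=\prod_lg_{l,t}.
\]
Differentiation shows that $\pi_i\,\partial_tG_t=R\,\eta_{i,t}\prod_{l\ne i}g_{l,t}$. Hence
\begin{equation}
\label{eq:integral}
(G_{t_2}-G_{t_1})\,m=R\int_{t_1}^{t_2}\sum_iu_i\,\eta_{i,t}\prod_{l\ne i}g_{l,t}\,{\rm d}t.
\end{equation}
For $n=1,2$, let $q_n(t)=\E(1-g(R(\zeta-t)))^n$. The function $q_1$ decreases continuously from $1$ to $0$. Define $t_0$ by $q_1(t_0)=\ell^2/k$. Since $q_1(t)\ge c\,\Prob(\zeta>t)$, we have $t_0\ge\sqrt\ell$. Set
\[
b=20\sqrt L,\qquad t_1=\max\{t_0,R-b\},\qquad t_2=t_1+\ell^2/R.
\]

Call $X$ \emph{typical} if $\big||X|/\sqrt d-1\big|\le\ell^{-2}$. This fails with probability at most $Ce^{-c\ell^3}$. Let $\E'$ denote expectation given $I$, $u_I$ and a typical $X$. Under $\E'$, the variables $y_l$ with $l\ne I$ are independent copies of $\zeta|X|/\sqrt d$. On the event $|\zeta|\le10\sqrt\ell$, this rescaling moves $R\zeta$ by $O(1/\ell)$. The Lipschitz property of $\log(1-g)$ therefore gives, for $l\ne I$,
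\begin{equation}
\label{eq:compare}
\E'(1-g_{l,t})^n=(1+O(1/\ell))\,q_n(t)+O(k^{-10}).
\end{equation}

We claim that, with the expectation over both the centers and $X$,
\begin{equation}
\label{eq:ends}
\E[G_{t_1}+1-G_{t_2}]\le\epsilon^6.
\end{equation}
Except with probability $e^{-c\ell^2}$, every $y_l$ is at most $\ell$, and then $1-G_{t_2}\le ke^{R\ell-\ell^2}$. If $t_1=t_0$, then \eqref{eq:compare} gives $\E'G_{t_1}\le e^{-\ell^2/2}$. Otherwise $t_1=R-b$ and $R\ge\sqrt\ell$. In that case $y_I\ge R-b/2$ except with probability $e^{-b^2/8}=\epsilon^{50}$, and then $G_{t_1}\le\exp(-e^{Rb/2})$. This proves \eqref{eq:ends}.

\medskip\noindent\emph{Step 2: a moment comparison.}
We show that, for all $t\ge t_1$,
\begin{equation}
\label{eq:ratio}
q_2(t)\le C\,(b/\sqrt\ell)\,q_1(t).
\end{equation}
We use \eqref{eq:density} and the fact that $1-g(s)$ is within constant factors of $\min\{1,e^s\}$.

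If $t\ge3R/2$, integrating over $\zeta\in[R-1,R]$ gives $q_1\ge c\,e^{R^2/2-Rt}$. Hence
\[
q_2\le\E e^{3R(\zeta-t)/2}\le Ce^{9R^2/8-3Rt/2}\le Cq_1^{9/8}.
\]
This implies \eqref{eq:ratio}, because $q_1\le\ell^2/k$.

If $t<3R/2$, we use $R-t\le b$ to obtain
\[
q_2\le C\varphi(t)\Big(\frac1t+\frac1{2R-t}\Big)\le\frac{C\varphi(t)}{t},\qquad
q_1\ge c\int_0^{1/b}e^{-Rs}\varphi(t-s)\,{\rm d}s\ge\frac{c\,\varphi(t)}{b}.
\]
This implies \eqref{eq:ratio}, because $t\ge\sqrt\ell$.

Define $w>0$ by $w^2=\max\{3/2,\ c\sqrt\ell/b\}$, with $c$ small. By \eqref{eq:ratio} and the trivial bound $q_2\le q_1$, for all $t\ge t_1$,
\begin{equation}
\label{eq:w}
w^2q_2(t)\le\tfrac32q_1(t),\qquad w\le\ell^{1/4},\qquad \log w\ge c\log(2+\ell/L).
\end{equation}

\medskip\noindent\emph{Step 3: truncating the products.}
Fix $t\in[t_1,t_2]$, write $q=q_1(t)$, and let
\[
A_l(z)=1-q+z\,(g_{l,t}-1+q),
\]
so that $A_l(1)=g_{l,t}$. For complex $z$ with $|z|=w$ we always have $|A_l(z)|\le2w$. For $l\ne I$, \eqref{eq:compare} and \eqref{eq:w} give the better bound
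\begin{align*}
\E'|A_l(z)|^2&\le(1-q)^2+2w\,\big|\E'(1-g_{l,t})-q\big|+w^2\big(\E'(1-g_{l,t})^2+q^2\big)\\
&\le1-\big(\tfrac12-o(1)\big)q+k^{-9}\le1+1/k.
\end{align*}
Let $Q_{i,t}$ be the sum of the coefficients of $z^0,\ldots,z^D$ in $\prod_{l\ne i}A_l(z)$, and let $E_i=\prod_{l\ne i}g_{l,t}-Q_{i,t}$. The Cauchy--Schwarz inequality and Parseval's identity give
\[
E_i^2\le2w^{-2D}\int_0^1\prod_{l\ne i}\big|A_l(we^{2\pi{\rm i}s})\big|^2\,{\rm d}s.
\]
By the Cauchy--Schwarz inequality again, $|\sum_iu_i\eta_{i,t}E_i|^2\le\sum_{i,i'}\eta_{i,t}\eta_{i',t}E_i^2$. Insert the bound on $E_i^2$, and bound the factors with $l\in\{I,i'\}$ by $4w^2$ each. The remaining factors are independent of one another and of $\eta_{i,t}\eta_{i',t}$. Moreover, $\E'(\sum_i\eta_{i,t})^2\le C\ell^4$, since $\eta\le1-g$ and $kq\le\ell^2$. Therefore
\begin{equation}
\label{eq:trunc}
\E'\Big|\sum_iu_i\eta_{i,t}E_i\Big|^2\le Cw^4\ell^4w^{-2D}\le C\ell^5w^{-2D}.
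\end{equation}
By \eqref{eq:w}, we can choose an integer $D\le CJ$ with $w^{-2D}\le\epsilon^{15}$. Define
\[
H=\sum_iu_iH_i(y),\qquad H_i(y)=R\int_{t_1}^{t_2}\eta_{i,t}\,Q_{i,t}\,{\rm d}t.
\]
We have $|H|\le\ell^2k^{D+1}\le e^{C\ell^2}$, so atypical $X$ contribute at most $e^{-c\ell^3}$ to the mean squared error. Recall that $R(t_2-t_1)=\ell^2$ and $\ell\le1/\epsilon$. Then \eqref{eq:integral}, \eqref{eq:ends} and \eqref{eq:trunc} yield $\E|m-H|^2\le C\epsilon^6$. By Markov's inequality, $\|m-H\|_{P_R}\le\epsilon/2$ with probability at least $1-\epsilon$.

\medskip\noindent\emph{Step 4: the Barron constant.}
Each integrand $\eta_{i,t}Q_{i,t}$ is a combination, with coefficients in $[0,1]$, of at most $k^D$ products. Each product has at most $D+1$ factors, which are functions of distinct coordinates of $y\in\R^k$. Multiply every factor by a smooth cutoff that equals one on $[-k,k]$ and vanishes outside $[-2k,2k]$. The resulting univariate functions $f$ satisfy
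\[
\int(1+|\omega|)\,|\hat f(\omega)|\,{\rm d}\omega\le C\big(\|f\|_{L^2(\R)}+\|f''\|_{L^2(\R)}\big)\le C\sqrt k\,(1+R)^2\le k.
\]
Since $1+|\omega|\le\prod_l(1+|\omega_l|)$, it follows that $H_i$ agrees on $[-k,k]^k$ with a function of Barron constant at most $\ell^2k^{2D+1}$.

Apply Proposition~\ref{prop:barron} to the law of $y$ conditioned on this cube, with target error $\epsilon/(4k)$. We get ReLU networks $F_i$ whose widths and suprema are at most $k^{CJ}$. The vector $y$ leaves the cube with probability at most $2ke^{-k^2/4}$, so that event contributes negligibly. As $y$ is linear in $X$, the function $F=\sum_iu_iF_i(y)$ is a two-layer ReLU network in $X$. It satisfies $\|F-H\|_{P_R}\le\epsilon/2$, which completes the proof.
\end{proof}

\section{Applications}

We now derive three consequences of the main results.

\subsection{The Optimal Width}

\begin{corollary}
\label{cor:width}
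For every $A\ge1$ there are $c,C>0$ such that the following hold for $k^{-A}\le\epsilon\le\ell^{-C}$.
\begin{itemize}
\item[(a)] If $d\ge C\ell^2$, there is an $R=\Theta(\sqrt\ell)$ for which $W_R(\epsilon)\ge k^{cJ(k,\epsilon)}$ with probability $1-o(1)$.
\item[(b)] If $d\ge\ell^7$, then for each $R$ we have $W_R(\epsilon)\le k^{CJ(k,\epsilon)}$ with probability $1-o(1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (b) is Theorem~\ref{thm:upper}. For part (a), let $L=\log(1/\epsilon)$ and $j=\lfloor c_2J\rfloor$, with $c_2>0$ small. Since $L/\log\ell\le J\le2L\le2A\ell$, we have $200\le j\le c_0\ell$ for suitable $c_2$ and $C$. Also $\ell/J\le(2+\ell/L)^2$, and therefore
\[
j\log(\ell/j)\le c_2J\log\frac{\ell}{c_2J}\le2c_2\big(1+\log(1/c_2)\big)L<L/C_0.
\]
So the error in Theorem~\ref{thm:lower} exceeds $\epsilon$.
\end{proof}

For $\epsilon=k^{-a}$ with any fixed $a>0$, the width is $k^{\Theta(\log k)}$. In dimension $d=\Theta(\log^2k)$, part (a) gives a lower bound that is exponential in $d$.

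\subsection{The Diffusion Loss}

\begin{corollary}
Let $d$ and $j$ be as in Theorem~\ref{thm:lower}. With probability at least $1-2C_0/\ell$, every family $(F_R)_{R>0}$ of two-layer networks of width at most $k^{j/20}$ has excess loss $\mathcal E\ge(j/\ell)^{2C_0j}$.
\end{corollary}

\begin{proof}
By Fubini's theorem and Markov's inequality, with the stated probability the conclusion of Theorem~\ref{thm:lower} holds on at least half of the interval \eqref{eq:window}. That set has length at least one, and $R\ge1$ on it. The claim follows from \eqref{eq:loss}.
\end{proof}

Thus a model of polynomial width stays an inverse-polylogarithmic amount above the optimal training loss, even with a separate network for every noise level.

\subsection{The Barron Constant of the Denoiser}

Let $C\ell^2\le d\le k^{O(1)}$, and take $R$ from Corollary~\ref{cor:width}(a) with $\epsilon=1/k$. Suppose that, on the ball of radius $k+2\sqrt d$, each coordinate of $m_R$ agrees with a function of Barron constant at most $B$. The complement of this ball has $P_R$-probability at most $e^{-k^2/4}$. If $B\le k^\ell$, Proposition~\ref{prop:barron} therefore gives $W_R(1/k)\le k^{O(1)}(1+B^2)$. Consequently $B\ge k^{\Omega(\log k)}$ with probability $1-o(1)$, whichever extension outside the ball is chosen.

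\section{Concluding Remarks}

We showed that the score of a typical Gaussian mixture has no two-layer approximation of size polynomial in the number of components, the dimension and the inverse error. For random centers we found the exponent of the required width up to a constant factor. Two questions remain outside our results. The upper bound uses the randomness of the centers, so the worst mixture could be harder than a typical one. The lower bound concerns the denoiser and its training loss, and it does not exclude samplers that generate accurate data from an inaccurate score.

\end{document}
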